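\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Identifiability and bounded rank for monotone mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewis and Liang showed that a set-valued mapping has an identifiable manifold when its graph is smooth and projects to the domain with constant rank. We determine what remains, for maximal monotone mappings in dimension $n$, when the rank is only bounded. Suppose the graph is smooth, with rank $\rho\ge1$ at the reference point and at most $r$ nearby. Then finitely many $r$-dimensional Lipschitz manifolds (graphs of Lipschitz maps) together form an identifiable set. The worst-case number needed is exactly the least number of standard charts covering the Grassmannian of $(r-\rho)$-planes in $\R^{n-\rho}$. For $\rho<r<n$ this number has order $(r-\rho)(n-r)$, and the lower bound holds for the proximal point method on a convex function, from almost every start near a nondegenerate minimizer. For semi-algebraic maximal monotone mappings and $r\ge2$, just $r-1$ manifolds suffice, and this is sharp when $n\ge 2r-2$.
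\end{abstract}

\noindent{\bf Key words:} partial smoothness, identifiable set, monotone operator, Lipschitz manifold, Grassmannian, proximal point method
\medskip

\noindent{\bf AMS 2020 Subject Classification:} 49J53, 47H05, 90C31, 65K10

\section{Introduction}
Let $\Phi$ be a set-valued mapping on an $n$-dimensional Euclidean space $\U$, such as a subdifferential or a saddlepoint operator. Many algorithms for solving an inclusion $\bar v\in\Phi(u)$ generate pairs $(u_k,v_k)$ in the graph of $\Phi$ that converge to a limit $(\bar u,\bar v)$. A set $S\subset\U$ is {\em identifiable} at $\bar u$ for $\bar v$ \cite{DL} when
\[
v_k\in\Phi(u_k),\quad (u_k,v_k)\to(\bar u,\bar v)
\quad\Rightarrow\quad u_k\in S \text{ for all large } k .
\]
A low-dimensional identifiable set thus reduces the dimension in which the final phase of the algorithm takes place.

Building on identifiable surfaces \cite{Wright} and partly smooth functions \cite{Lewis}, Lewis and Liang \cite{LL} traced this behavior to two properties of the graph: it is a smooth manifold around $(\bar u,\bar v)$, and the projection $\proj(u,v)=u$ has constant rank $r$ on it. One smooth manifold of dimension $r$ is then identifiable. We ask how much of this conclusion survives when the rank is merely {\em at most} $r$. For arbitrary mappings even the dimension is lost, by a classical example of Kaufman \cite{Kaufman}. However, the mappings that motivate \cite{LL} are locally maximal monotone, up to a smooth term, and for these the question has an exact answer.

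To see what can happen, consider the convex function
\[
f(x,y)=\tfrac12|y|^2+\max_{|p|\le1}\big\{\ip px-\tfrac14\ip py^2\big\}
\qquad(x,y\in\R^2).
\]
The graph of $\partial f$ is an analytic manifold around the origin. The rank of the projection is two where $y=0$ and three elsewhere. The points near the minimizer that have small subgradients form a twisted three-dimensional band, on which $x$ is parallel to $y$. No Lipschitz hypersurface contains this band, but the union of two does.

In general, the count is governed by the least number $\kappa(j,c)$ of subspaces of $\R^{j+c}$ needed to supply a complement for every $j$-dimensional subspace. It equals $jc+1$ when $\min\{j,c\}\le1$, and otherwise lies between $jc/9$ and $jc+1$. Consider a maximal monotone mapping with smooth graph, with rank $\rho\ge1$ at $(\bar u,\bar v)$ and at most $r$ nearby. We prove that some union of
\[
\kappa(r-\rho,\,n-r)
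\]
Lipschitz manifolds of dimension $r$ is identifiable (Theorem \ref{upper}). Without any smoothness, a rank bound $r\ge1$ holding almost everywhere gives the same conclusion with $\rho$ replaced by one.

Our main example shows that these numbers cannot be lowered (Theorem \ref{lower}). For all $1\le\rho<r<n$, we construct a finite convex function with a nondegenerate minimizer, around which the subdifferential has a $C^{(\infty)}$-smooth graph with these ranks. Given any smaller family of Lipschitz manifolds of dimension $r$, the proximal point method leaves their union infinitely often, from almost every nearby start. It likewise leaves every finite union of smooth hypersurfaces through the minimizer, even if the rank takes only the values one and two.

This example oscillates, and for semi-algebraic maximal monotone mappings the count can be much smaller. When $r\ge2$, then $r-1$ manifolds suffice, a bound that is sharp for $n\ge2r-2$ (Theorem \ref{tame} and Corollary \ref{tamelower}). All these counts concern graphs of Lipschitz maps. A last example shows that a rank jump of one can also exclude every single {\em topological} manifold of dimension less than $n$ (Theorem \ref{topological}).

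Several earlier works study identification beyond the nondegenerate partly smooth case. Drusvyatskiy and Lewis \cite{DL} give a convex function with no locally minimal identifiable set, and our examples are in a similar spirit. Wang, Ma and Fattahi \cite{WMF} exhibit composite objectives having no identifiable manifold on which the objective is smooth. (We impose no condition on the objective along our manifolds.) Positive results for degenerate problems with additional structure appear in \cite{FMP,QL,DILY}. For a general monotone mapping, the points whose values have dimension at least $n-r$ are covered by countably many Lipschitz manifolds of dimension $r$ \cite{Zajicek,AA}. Our upper bound combines the secant estimate behind that result with a flatness lemma that is classical for gradients \cite{HN,CNS,JP}. To our knowledge, neither the finite count nor its sharpness has been established before.

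In short, for monotone mappings the largest nearby rank determines the dimension that algorithms identify. The jump in rank determines how many manifolds may be needed.

\section{Lipschitz manifolds}
As in \cite{LL}, ``smooth'' means $C^{(1)}$-smooth, and a manifold {\em around} a point contains that point. We write $B_\epsilon$ for the open ball of radius $\epsilon$ about the origin, and $T_D(u)$ for the tangent space to a manifold $D$ at $u$. We identify each subspace $L$ with the orthogonal projection $\Pi_L$ onto it. The subspaces of a given dimension then form a compact algebraic set, the Grassmannian, with the operator norm as metric.

\begin{defn}
A {\em Lipschitz manifold along} a subspace $K\subset\U$ is a set of the form $\{e+h(e):e\in K^\perp\}$, where $h\colon K^\perp\to K$ is Lipschitz. Its {\em dimension} is $n-\dim K$.
\end{defn}

A {\em secant} of a set $S$ is a unit vector $(u-u')/|u-u'|$, for distinct points $u,u'\in S$. A set lies in a Lipschitz manifold along $K$ if and only if its secants are bounded away from $K$. Indeed, the secant condition says that $\Pi_{K^\perp}|_S$ has a Lipschitz inverse, and Lipschitz maps extend. This condition is locally preserved, with a new subspace $K$, by smooth changes of coordinates. Our counts are therefore the same for the Lipschitzian manifolds of \cite{Rock}.

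The following observation underlies the lower bounds.

\begin{lem}[Negligible intersections]\label{null}
Consider a smooth manifold $D\subset\U$, a Borel set $M\subset\U$, a unit vector $d$, and $\eta\in(0,1)$. If every secant of $M$ has distance at least $2\eta$ from $d$, then the set
\[
\{u\in M\cap D:\dist(d,T_D(u))<\eta\}
\]
has measure zero in $D$.
\end{lem}

\begin{proof}
Otherwise the set contains one of its density points $u$, relative to $D$. Every unit vector in $T_D(u)$ is then a limit of secants of $M$. But the normalized projection of $d$ onto $T_D(u)$ has distance less than $2\eta$ from $d$.
\end{proof}

\begin{defn}
For integers $j,c\ge0$, let $\kappa(j,c)$ be the least size of a family of $c$-dimensional subspaces of $\R^{j+c}$ that contains a complement of every $j$-dimensional subspace.
\end{defn}

The complements of a fixed subspace $K$ are the graphs of linear maps $K^\perp\to K$. They form a {\em standard chart} of the Grassmannian, so $\kappa(j,c)$ is the least size of an atlas of such charts. Clearly $\kappa(j,c)=1$ when $jc=0$. For the facts on semi-algebraic sets used below, see \cite{BCR,vdD}.

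\begin{lem}[Choosing complements]\label{complements}
Let $Z$ be a semi-algebraic set of $j$-dimensional subspaces of $\R^{j+c}$, with $\dim Z\le m$. Then some family of $m+1$ subspaces contains a complement of each member of $Z$.
\end{lem}

\begin{proof}
Partition $Z$ into finitely many connected semi-algebraic analytic manifolds, and choose a point in each. These finitely many subspaces have a common complement $K$. A subspace $P\in Z$ fails to be complementary to $K$ exactly when $\det(\Pi_P+\Pi_K)=0$. This polynomial vanishes identically on none of the manifolds, so its zero set in $Z$ has dimension less than $m$, and is empty if $m=0$. The result follows by induction.
\end{proof}

The next estimate uses the classical Lusternik--Schnirelmann argument, applied to Grassmannians in \cite{Berstein}. It also uses a known fact (see \cite{Sadykov}): the rational cohomology ring of the Grassmannian of $2a$-planes in $\R^{2a+2b}$ is isomorphic, with degrees doubled, to that of the Grassmannian of complex $a$-planes in $\mathbf{C}^{a+b}$.

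\begin{prop}[Counting charts]\label{kappa}
For all $j,c\ge1$,
\[
\max\big\{j,\ c,\ \lfloor j/2\rfloor\lfloor c/2\rfloor\big\}+1~\le~\kappa(j,c)~\le~jc+1 .
\]
\end{prop}

\begin{proof}
The Grassmannian has dimension $jc$, so Lemma \ref{complements} gives the upper bound. Now consider $c$-dimensional subspaces $K_1,\dots,K_N$. If $N\le j$, then some $j$-dimensional subspace $P$ contains a nonzero vector from each $K_i$. If $N\le c$, we can instead make $P^\perp$ contain a nonzero vector from each $K_i^\perp$. In either case no $K_i$ complements $P$.

Finally, suppose that $a=\lfloor j/2\rfloor$ and $b=\lfloor c/2\rfloor$ are positive. Fix subspaces $P_0\subset P_1$ of dimensions $j-2a$ and $j+2b$. The $j$-dimensional subspaces between them form a copy $G$ of the Grassmannian of $2a$-planes in $\R^{2a+2b}$. The conditions $P_0\subset\gph A\subset P_1$ are affine in the linear map $A\colon K_i^\perp\to K_i$. Hence each standard chart meets $G$ in a relatively open set that is empty or contractible. If $N$ such sets cover $G$, then every product of $N$ cohomology classes of positive degree vanishes on $G$. On the complex Grassmannian, however, the $ab$-th power of the hyperplane class is nonzero. Thus $N>ab$.
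\end{proof}

We do not determine $\kappa(j,c)$ more precisely when $j,c\ge2$.

\section{Monotone mappings of bounded rank}\label{bounded}
We follow the terminology of \cite{RW}.

\begin{defn}
A mapping $\Phi\colon\U\rightrightarrows\U$ is {\em monotone up to a smooth term} at $\bar u$ for $\bar v\in\Phi(\bar u)$ when its graph agrees around $(\bar u,\bar v)$ with that of $\Psi+F$, for some maximal monotone mapping $\Psi$ and smooth map $F\colon\U\to\U$.
\end{defn}

Examples include the saddlepoint operators of \cite[Section 6]{LL}, and the subdifferentials of closed, prox-regular, subdifferentially continuous functions \cite{PR} (see also \cite[Remark 2.8]{Gfrerer}).

The diffeomorphism $(u,v)\mapsto(u,v-F(u))$ leaves $u$ unchanged, so it affects neither identifiable sets, nor smoothness of the graph, nor ranks. In proofs we therefore assume that $\Phi$ is maximal monotone and that $(\bar u,\bar v)=(0,0)$. By Minty's theorem, the resolvent $J=(I+\Phi)^{-1}$ is then single-valued on $\U$, with $J(0)=0$ and
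\begin{equation}\label{firm}
\ip{J(z)-J(z')}{z-z'}\ge|J(z)-J(z')|^2\qquad(z,z'\in\U).
\end{equation}
Its level sets $J^{-1}(u)=u+\Phi(u)$ are closed and convex. The map $z\mapsto(J(z),z-J(z))$ is a bi-Lipschitz parametrization of $\gph\Phi$. Hence a set is identifiable exactly when it contains one of the compact sets
\[
S_\epsilon=J(\cl B_\epsilon)\qquad(\epsilon>0).
\]

The graph has a tangent space at almost every point, in the sense of $n$-dimensional Hausdorff measure. We call the dimension of its image under $\proj$ the {\em rank} at that point. It equals $\rank\nabla J(z)$ wherever $J$ is differentiable. On a smooth graph the rank is lower semicontinuous, so an upper bound that holds almost everywhere holds everywhere.

We first show that a rank bound forces level sets of a definite size. For gradients, results of this kind go back to \cite{HN}; see \cite{JP} for Sobolev versions. Our use of Carath\'eodory's theorem follows the treatment of the degenerate Monge--Amp\`ere equation in \cite{CNS}.

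\begin{lem}[Flat discs]\label{flat}
Suppose $\rank\nabla J\le r<n$ almost everywhere in $B_{2R}$. Set $c=n-r$ and $\delta=R/((r+2)\sqrt c)$. Then each point $z\in B_R$ is the center of a closed $c$-dimensional disc of radius $\delta$ on which $J$ is constant.
\end{lem}

\begin{proof}
Fix a subspace $E$ of dimension $r+1$. We claim that for each $z\in B_R$ there exists $d\in E$ with
\begin{equation}\label{segment}
|d|=\frac R{r+2}\qquad\text{and}\qquad J(z+d)=J(z)=J(z-d).
\end{equation}
The points $z$ with this property form a closed set. By Fubini's theorem we may therefore assume that $J$ is differentiable, with rank at most $r$, at almost every point of the slice $(z+E)\cap B_{2R}$. On the ball $C=E\cap\cl B_R$, the Lipschitz map
\[
H(d)=\Pi_E\big(J(z+d)-J(z)\big)
\]
then has zero Jacobian almost everywhere. By the area formula, $H(C)$ has measure zero in $E$.

Given a unit vector $a\in E$, choose $b_k\in E\setminus H(C)$ with $b_k\to0$ and $b_k/|b_k|\to a$. By Brouwer's theorem, the map sending $d\in C$ to the point of $C$ nearest $d+b_k-H(d)$ has a fixed point $d_k$. The nonzero vector $b_k-H(d_k)$ is normal to $C$ at $d_k$. Hence $|d_k|=R$ and, by (\ref{firm}),
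\[
\ip{b_k}{d_k}\ge\ip{H(d_k)}{d_k}\ge|J(z+d_k)-J(z)|^2 .
\]
Any cluster point $d$ of $(d_k)$ thus satisfies $\ip ad\ge0$, and lies in the compact set
\[
A=\{d\in E:|d|=R,\ J(z+d)=J(z)\}.
\]
Since $a$ was arbitrary, zero lies in the convex hull of $A$. By Carath\'eodory's theorem it is a convex combination $\sum_{i=0}^{r+1}\lambda_ie_i$ of points $e_i\in A$, and we can assume $\lambda_0\ge1/(r+2)$. The convex set $J^{-1}(J(z))-z$ contains zero and each $e_i$, so it contains both $\lambda_0e_0$ and $-\lambda_0e_0=\sum_{i\ge1}\lambda_ie_i$. Hence $d=e_0/(r+2)$ satisfies (\ref{segment}).

Now apply the claim $c$ times, each time choosing $E$ orthogonal to the vectors already found. This is possible because $n-(c-1)=r+1$. We obtain $c$ orthogonal vectors satisfying (\ref{segment}). The convex hull of these vectors and their negatives contains a $c$-dimensional disc of radius $\delta$ about zero, and the level sets of $J$ are convex.
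\end{proof}

In the setting of the lemma, consider a point $u\in S_\delta$, and let $z$ be the point of least norm in $J^{-1}(u)$. Choose a disc centered at $z$ as above, and let $L(u)$ be the $c$-dimensional subspace parallel to it. If $u'=J(z')$, then (\ref{firm}) gives $\ip{u-u'}{z+d-z'}\ge0$ for all $d\in L(u)$ with $|d|\le\delta$. Minimizing over $d$ shows
\begin{equation}\label{secant}
|\Pi_{L(u)}(u-u')|\le\frac{2\epsilon}\delta|u-u'|\qquad(u,u'\in S_\epsilon,\ 0<\epsilon\le\delta).
\end{equation}
The limiting positions of these subspaces form the nonempty compact set
\[
Z=\bigcap_{0<\epsilon\le\delta}\cl\{L(u):u\in S_\epsilon\}.
\]
Since $J$ is continuous, it vanishes on $L\cap B_\delta$ for each $L\in Z$. In other words,
\begin{equation}\label{limit}
L\cap B_\delta\subset\Phi(0)\qquad(L\in Z).
\end{equation}

\begin{prop}[Covering]\label{cover}
Let $K_1,\dots,K_N$ be nonzero subspaces such that each $L\in Z$ satisfies $L^\perp\cap K_i=\{0\}$ for some $i$. Then there are Lipschitz manifolds $M_i$ along $K_i$ whose union is identifiable.
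\end{prop}

\begin{proof}
By compactness, there exists $\eta\in(0,1]$ such that, for all small $\epsilon>0$, the sets
\[
S^i=\{u\in S_\epsilon:|\Pi_{L(u)}k|\ge\eta|k|\text{ for all }k\in K_i\}
\]
cover $S_\epsilon$. Fix such an $\epsilon$ with $2\epsilon/\delta\le\eta/2$. Consider a secant $d=(u-u')/|u-u'|$ of $S^i$. Put $k=\Pi_{K_i}d$ and $t=|d-k|$. By (\ref{secant}),
\[
\eta(1-t)\le\eta|k|\le|\Pi_{L(u)}k|\le|\Pi_{L(u)}d|+t\le\eta/2+t,
\]
so $t\ge\eta/4$. Thus $S^i$ lies in a Lipschitz manifold along $K_i$.
\end{proof}

\begin{thm}[Upper bound]\label{upper}
Suppose that $\Phi$ is monotone up to a smooth term at $\bar u$ for $\bar v$, with rank at most $r\le n$ almost everywhere around $(\bar u,\bar v)$.
\begin{enumerate}
\item[{\rm(i)}] If $r\ge1$, then some union of $\kappa(r-1,n-r)$ Lipschitz manifolds of dimension $r$ is identifiable.
\item[{\rm(ii)}] If $\gph\Phi$ is a smooth manifold around $(\bar u,\bar v)$, with rank $\rho$ at that point, then some union of $\kappa(r-\rho,n-r)$ Lipschitz manifolds of dimension $r$ is identifiable. When $r<n$, so is some union of $r-\rho+1$ Lipschitz manifolds of dimension $n-1$.
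\end{enumerate}
\end{thm}

\begin{proof}
The case $r=n$ is trivial, so assume $c=n-r\ge1$. We first find a subspace $W$ containing every $L\in Z$. In case (i), if zero is interior to $\Phi(0)$, then $J$ vanishes near zero, and the set $\{0\}$ is identifiable. Otherwise let $W$ be a hyperplane supporting $\Phi(0)$ at zero, and put $j=r-1$. In case (ii), the graph has dimension $n$; let
\[
W=\{d:(0,d)\in T_{\gph\Phi}(0,0)\},
\]
and put $j=r-\rho$. In both cases $\dim W=j+c$, and $W$ contains each $L\in Z$ by (\ref{limit}). Hence $W\cap L^\perp$ has dimension $j$.

Now choose $\kappa(j,c)$ subspaces $K_i\subset W$ of dimension $c$ that include a complement in $W$ of every $j$-dimensional subspace, and apply Proposition \ref{cover}. For the last assertion, take instead $j+1$ linearly independent lines in $W$: no $j$-dimensional subspace contains them all.
\end{proof}

Constant rank is the case $\rho=r$, where the count is one.

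\begin{cor}[Dimension]\label{dimension}
If $\Phi$ is monotone up to a smooth term at $\bar u$ for $\bar v$, then the least Hausdorff dimension of an identifiable set equals the least integer $r$ that bounds the rank almost everywhere around $(\bar u,\bar v)$.
\end{cor}

\begin{proof}
If $r=0$, then $J$ is locally constant. Otherwise Theorem \ref{upper} gives an identifiable set of dimension $r$. Conversely, every ball $B_\epsilon$ contains a point $z$ with $\rank\nabla J(z)=r$. Restrict $J$ to a suitable $r$-dimensional affine subspace through $z$, and project onto the range of $\nabla J(z)$. The result is a continuous map with invertible derivative at $z$, so by Brouwer's theorem it sends each neighborhood of $z$ to a set with interior. Hence $S_\epsilon$ has dimension at least $r$.
\end{proof}

\noindent{\bf Note.} Monotonicity cannot simply be dropped. Kaufman \cite{Kaufman} constructed a smooth map $G$ from a cube in $\R^3$ onto a square, with rank at most one everywhere. The images of the faces have zero area, so for some interior point $\bar v$, the image of every neighborhood has positive area. Regard the square as a subset of $\R^3$. Then $G^{-1}$ has a smooth graph around $(G(\bar v),\bar v)$, with rank at most one, yet its identifiable sets there have dimension at least two.

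\section{Semi-algebraic mappings}
For semi-algebraic mappings, the set $Z$ of limiting subspaces is small. We obtain a bound independent of $n$.

\begin{thm}[Semi-algebraic bound]\label{tame}
Suppose that $\Phi$ is semi-algebraic and maximal monotone, with rank at most $r$ almost everywhere around $(\bar u,\bar v)\in\gph\Phi$, where $2\le r\le n$. Then some union of $r-1$ Lipschitz manifolds of dimension $r$ is identifiable.
\end{thm}

\begin{proof}
We may assume that $r<n$ and that no set $S_\epsilon$ is a singleton. Choose the map $u\mapsto L(u)$ to be semi-algebraic, so that $Z$ is semi-algebraic too. It suffices to prove $\dim Z\le r-2$. Indeed, we can then apply Lemma \ref{complements} to $\{L^\perp:L\in Z\}$, followed by Proposition \ref{cover}.

Call a secant of a compact set $S\subset S_\epsilon$ {\em diametral} if it comes from two points $a,b\in S$ at maximal distance. Writing $a-b=(a-u)+(u-b)$ and using (\ref{secant}), we see that any diametral secant $d$ satisfies
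\begin{equation}\label{diam}
|\Pi_{L(u)}d|\le4\epsilon/\delta\qquad\text{for all }u\in S.
\end{equation}

Fix $\epsilon\in(0,\delta]$. Choose a diametral secant $d_1$ of $S_\epsilon$, and cut $S_\epsilon$ into the level sets of $\ip{d_1}\cdot$. Cut each piece in the same way, using a diametral secant $d_2$ of that piece. Continue for $r-1$ rounds in all, leaving singletons uncut. Each final piece is labeled by its levels $(t_1,\dots,t_{r-1})$, where we set $t_i=0$ if no cut occurs in round $i$. Mark one point in each final piece. By semi-algebraic selection, all these choices can be made semi-algebraic functions of $\epsilon$ and the levels.

A final piece that is not a singleton has a diametral secant $d_r$. The vectors $d_1,\dots,d_r$ are orthonormal, since each is a secant of a common level set of its predecessors. By (\ref{diam}), for every $u$ in the piece, $L(u)$ lies within distance $4\sqrt r\,\epsilon/\delta$ of the subspace $\{d_1,\dots,d_r\}^\perp$, which has the same dimension. Define
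\[
\Lambda(\epsilon,t)=\{L(u):u\text{ is marked and }\ip{d_1}u=t\}.
\]
This set is parametrized by $(t_2,\dots,t_{r-1})$, so its dimension is at most $r-2$. For each $u\in S_\epsilon$, the subspace $L(u)$ lies within $8\sqrt r\,\epsilon/\delta$ of $\Lambda(\epsilon,\ip{d_1}u)$.

We now take two limits, using the fact that the frontier $\cl A\setminus A$ of a nonempty semi-algebraic set $A$ has smaller dimension than $A$. First, the set
\[
\Lambda(\epsilon)=\big\{L:(0,L)\in\cl\{(t,L'):L'\in\Lambda(\epsilon,t)\}\big\}
\]
has dimension at most $r-2$: apart from $\Lambda(\epsilon,0)$, it comes from the frontier of a set of dimension at most $r-1$. Each member of $Z$ is a limit of subspaces $L(u_k)$ with $u_k\to0$ in $S_\epsilon$, so it lies within $8\sqrt r\,\epsilon/\delta$ of $\Lambda(\epsilon)$. Consequently $\{0\}\times Z$ lies in the frontier of the semi-algebraic set $\{(\epsilon,L):0<\epsilon\le\delta,\ L\in\Lambda(\epsilon)\}$, whose dimension is at most $r-1$. Hence $\dim Z\le r-2$.
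\end{proof}

\section{Convex functions with smooth graphs}
All our examples come from one construction, which turns the rank of a family of matrices into the rank on a subdifferential graph. Let $\U=\X\times\Y$, for Euclidean spaces $\X$ and $\Y$. Consider a $C^{(\infty)}$-smooth family of positive semidefinite self-adjoint maps $Q(y)\colon\X\to\X$, for $y\in\Y$, and put
\[
q(p,y)=\tfrac12\ip{Q(y)p}p .
\]
We call $Q$ {\em admissible} if $Q(0)=0$ and $\|\nabla^2_{yy}q(p,y)\|\le\frac12$ whenever $|p|\le1$. In that case zero minimizes $q(p,\cdot)$, so
\begin{equation}\label{small}
|\nabla_yq(p,y)|\le\tfrac12|y|\quad\text{and}\quad q(p,y)\le\tfrac14|y|^2\qquad(|p|\le1).
\end{equation}

\begin{prop}[Construction]\label{construct}
If $Q$ is admissible, then the function
\[
f(x,y)=\tfrac12|y|^2+\max_{|p|\le1}\{\ip px-q(p,y)\}
\]
is finite and convex, with $f(0,0)=0$ and $f(x,y)\ge|x|+\frac14|y|^2$. For $|p|<1$,
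\begin{equation}\label{graph}
(p,w)\in\partial f(x,y)\quad\Leftrightarrow\quad x=Q(y)p\ \text{ and }\ w=y-\nabla_yq(p,y).
\end{equation}
Hence $\gph\partial f$ is a $C^{(\infty)}$-smooth manifold around the origin, with rank $\dim\Y+\rank Q(y)$. A set is identifiable at $0$ for $0$ if and only if it contains
\[
\{(Q(y)p,y):|p|<\epsilon,\ |y|<\epsilon\}
\]
for some $\epsilon>0$.
\end{prop}

\begin{proof}
By admissibility, $f$ is a maximum of smooth convex functions indexed by $p$. The growth estimate follows from (\ref{small}). If $x=Q(y)p$, then $p$ attains the maximum, so the gradient of the corresponding function is a subgradient of $f$. This proves one implication in (\ref{graph}).

Conversely, suppose $(p,w)\in\partial f(x,y)$ with $|p|<1$. Up to a constant, $f(\cdot,y)$ is the conjugate of the convex function $q(\cdot,y)$ restricted to the unit ball, so $x=Q(y)p$. For any $y'\in\Y$, the subgradient inequality at the point $(Q(y')p,y')$ now reads
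\[
\tfrac12|y'|^2-q(p,y')\ge\tfrac12|y|^2-q(p,y)+\ip w{y'-y},
\]
which forces $w=y-\nabla_yq(p,y)$. Thus $(p,y)$ are local coordinates on the graph, in which the projection is $(p,y)\mapsto(Q(y)p,y)$. The remaining claims follow.
\end{proof}

These functions satisfy the other regularity conditions discussed in \cite{LL}. The minimizer is nondegenerate: zero lies in the relative interior of $\partial f(0)=\{(p,0):|p|\le1\}$. Growth is at least quadratic. Moreover, the inverse function theorem, applied to (\ref{graph}), shows that $(\partial f)^{-1}$ is locally single-valued and $C^{(\infty)}$-smooth.

\begin{cor}[Semi-algebraic sharpness]\label{tamelower}
For $r\ge2$ and $n\ge2r-2$, there is a finite semi-algebraic convex function $f$ on $\R^n$ with the following properties. The graph of $\partial f$ is an analytic manifold around the origin, with ranks $r-1$ and $r$. No union of fewer than $r-1$ Lipschitz manifolds of dimension $r$ is identifiable at $0$ for $0$.
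\end{cor}

\begin{proof}
Regard $\Y=\R^{r-1}$ as a subspace of $\X=\R^{n-r+1}$, and apply Proposition \ref{construct} to the admissible family $Q(y)p=\frac12\ip yp\,y$. Consider at most $r-2$ Lipschitz manifolds along subspaces $K_i$ of dimension $n-r$. For each $i$, either $K_i$ meets $\{0\}\times\Y$ nontrivially, or the sum of these two subspaces is a hyperplane. Since $\dim\Y=r-1$, there is a unit vector $e\in\Y$ such that $(e,0)$ lies in all these hyperplanes. The subspace $\R e\times\Y$ therefore contains a unit vector from each $K_i$.

The manifold $D=\{(sy,y):s\in\R,\ y\ne0\}$ has tangent space $\R e\times\Y$ at each point $(0,te)$ with $t>0$. By Lemma \ref{null}, our Lipschitz manifolds meet some neighborhood of that point in $D$ in a set of measure zero. But for small $t$, any identifiable set contains a neighborhood of $(0,te)$ in $D$.
\end{proof}

The example in the introduction is the case $r=3$ and $n=4$.

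\section{A lower bound for proximal iterations}
The primal-dual splitting method of \cite[Section 6]{LL}, under the convergence assumptions made there, generates iterates $u_k\to\bar u$ with $\dist(0,\Phi(u_k))\to0$, for a maximal monotone saddlepoint operator $\Phi$. If the rank is at most $r\ge1$ almost everywhere around $(\bar u,0)$, then Theorem \ref{upper} confines the late iterates to at most $(r-1)(n-r)+1$ Lipschitz manifolds of dimension $r$. Neither partial smoothness nor nondegeneracy is needed.

With no dual variable and no smooth term, that method is the proximal point iteration
\[
u_{k+1}=\prox_{\gamma f}(u_k).
\]
We now show that this simplest case already requires all the manifolds in Theorem \ref{upper}.

\begin{thm}[Lower bound]\label{lower}
For all integers $1\le\rho<r<n$, there is a finite convex function $f$ on $\R^n$, with a unique and nondegenerate minimizer at $0$, having the following properties. The graph of $\partial f$ is a $C^{(\infty)}$-smooth manifold around the origin. The rank takes only the values $\rho$ and $r$ there: it is $\rho$ at the origin and $r$ almost everywhere. Furthermore, for each $\gamma>0$ there exists $\epsilon>0$ such that the following holds. Let $S$ be a union of
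\begin{enumerate}
\item[{\rm(i)}] fewer than $\kappa(r-\rho,n-r)$ Lipschitz manifolds of dimension $r$, or
\item[{\rm(ii)}] at most $r-\rho$ Lipschitz manifolds of dimension less than $n$, or
\item[{\rm(iii)}] finitely many smooth manifolds around $0$ of dimension less than $n$.
\end{enumerate}
Then, for almost every $u_0\in B_\epsilon$, the proximal point iterates satisfy $u_k\notin S$ for infinitely many $k$. In particular, $S$ is not identifiable at $0$ for $0$.
\end{thm}

\begin{proof}
Put $j=r-\rho$, $c=n-r$, $\X=\R^{j+c}$ and $\Y=\R^\rho$.

\medskip\noindent{\em The function.}
We let the range of $Q(y)$ wander ever more slowly through the Grassmannian as $y\to0$. Choose a sequence $(P_m)$ of $j$-dimensional subspaces of $\X$ having every such subspace as a cluster point. There are skew-adjoint maps $A_m$, with $\|A_m\|\le\pi$, such that $P_{m+1}=e^{A_m}P_m$. Fix a $C^{(\infty)}$-smooth function $\theta$ on $[0,1]$ that equals zero near $0$ and one near $1$. Define $P(\tau)=P_1$ for $\tau\le1$, and
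\[
P(\tau)=\exp\Big(\theta\Big(\frac{\tau-m^2}{2m+1}\Big)A_m\Big)P_m
\qquad\big(m^2\le\tau\le(m+1)^2,\ m\ge1\big).
\]
The curve $\tau\mapsto\Pi_{P(\tau)}$ is $C^{(\infty)}$-smooth. Each of its derivatives is bounded, and its first derivative tends to zero as $\tau\to\infty$.

For $y\ne0$, write $P_y=P(-\log|y|)$, and set
\[
Q(y)=\alpha e^{-1/|y|^2}\,\Pi_{P_y},\qquad Q(0)=0 .
\]
The derivatives of $y\mapsto\Pi_{P_y}$ of order $k$ are $O(|y|^{-k})$. Hence $Q$ is $C^{(\infty)}$-smooth with bounded second derivatives, and is admissible for small $\alpha\in(0,1]$. Proposition \ref{construct} now supplies $f$. The rank is $\rho$ where $y=0$, and $r$ elsewhere.

The set $D=\{(x,y):y\ne0,\ x\in P_y\}$ is a manifold of dimension $r$ (though not a manifold around $0$). We can parametrize it near a point $(x,y)$ by $(\xi,y')\mapsto(\Pi_{P_{y'}}(x+\xi),y')$, for $\xi\in P_y$. Differentiating shows
\begin{equation}\label{tangent}
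\big\|\Pi_{T_D(x,y)}-\Pi_{P_y\times\Y}\big\|=O(|x|/|y|).
\end{equation}

\medskip\noindent{\em The iterates.}
Let $J=\prox_{\gamma f}$, fix $\epsilon\in(0,\gamma)$, and consider starting points in
\[
\Omega=\{(x,y)\in B_\epsilon:y\ne0\}.
\]
Both $J$ and $I-J$ are nonexpansive and vanish at zero. The iterates $u_k=(x_k,y_k)$ therefore stay in $B_\epsilon$, and the subgradients $(u_k-u_{k+1})/\gamma\in\partial f(u_{k+1})$ have norm less than one. By (\ref{graph}), for some $p$ with $|p|<1$,
\[
x_{k+1}=Q(y_{k+1})p,\qquad y_k=(1+\gamma)y_{k+1}-\gamma\nabla_yq(p,y_{k+1}).
\]
Inequality (\ref{small}) then gives
\[
(1+\tfrac12\gamma)|y_{k+1}|\le|y_k|\le(1+\tfrac32\gamma)|y_{k+1}| .
\]
Thus the numbers $\tau_k=-\log|y_k|$ are finite, and increase to infinity with uniformly bounded steps. For $k\ge1$ we also have $u_k\in D$ and $|x_k|\le e^{-1/|y_k|^2}$, so $u_k\to0$.

The speed of the curve $P(\cdot)$ tends to zero, and each large square $m^2$ lies within a bounded distance of some $\tau_k$. Together with (\ref{tangent}), this has two consequences.
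\begin{enumerate}
\item[(a)] For every $j$-dimensional subspace $P\subset\X$, the sequence $T_D(u_k)$ has $P\times\Y$ as a cluster point.
\item[(b)] If $\epsilon$ is small enough, depending only on $f$ and $\gamma$, then the subspaces $T_D(u_k)$ and $T_D(u_{k+1})$ have distance less than one, for all $k\ge1$.
\end{enumerate}
We fix such an $\epsilon$.

We claim that each iterated map $J^k\colon\Omega\to D$, for $k\ge1$, is a submersion. With $x$ and $w$ given by (\ref{graph}), the smooth map $(p,y)\mapsto(x,y)+\gamma(p,w)$, for $|p|<1$, has a Lipschitz left inverse, built from $J$ and $I-J$. It is therefore a diffeomorphism onto an open set, which contains $B_\gamma$. In these coordinates $J$ is the map $(p,y)\mapsto(Q(y)p,y)$. So $J$ is smooth on $\Omega$, and $\nabla J(u_k)$ has range $T_D(u_{k+1})$. Since a proximal map is a gradient, $\nabla J(u_k)$ is self-adjoint, and its null space is $T_D(u_{k+1})^\perp$. By (b), for $k\ge1$ it maps $T_D(u_k)$ isomorphically onto $T_D(u_{k+1})$. The claim follows by the chain rule.

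\medskip\noindent{\em The set $S$.}
Write $S=\bigcup_iM_i$. We find a $j$-dimensional subspace $P\subset\X$ and unit vectors $d_i\in P\times\Y$ such that the secants of each $M_i$ are bounded away from $d_i$.

In case (i), each $M_i$ lies along a subspace $K_i$ of dimension $c$. If $K_i$ meets $\{0\}\times\Y$ nontrivially, take $d_i$ in the intersection. The remaining subspaces $K_i$ project onto $c$-dimensional subspaces of $\X$. There are fewer than $\kappa(j,c)$ of these, so some $P$ meets them all nontrivially. Hence we can choose $d_i\in K_i\cap(P\times\Y)$.

In case (ii), take any unit vectors $d_i\in K_i$, and let $P$ contain their $\X$-components.

In case (iii), take a single unit vector $d$ outside all the tangent spaces $T_{M_i}(0)$, set $d_i=d$, and let $P$ contain the $\X$-component of $d$. Since $u_k\to0$, we may replace each $M_i$ by its intersection with a small ball about $0$. Its secants are then close to $T_{M_i}(0)$, as required.

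By Lemma \ref{null}, for small $\eta>0$ the set
\[
D'=\{u\in D:\dist(d_i,T_D(u))<\eta\text{ for all }i\}
\]
meets $S$ in a set of measure zero in $D$. Inverse images of null sets under submersions are null. Hence, for almost every $u_0\in\Omega$, no iterate $u_k$ with $k\ge1$ lies in $D'\cap S$. By (a), infinitely many iterates lie in $D'$, and so they lie outside $S$. Since $\Omega$ has full measure in $B_\epsilon$, this proves the claim about the iterates. Finally, the pairs $(u_{k+1},(u_k-u_{k+1})/\gamma)$ converge to the origin in $\gph\partial f$, so $S$ is not identifiable.
\end{proof}

\begin{cor}[Exact count]
Fix integers $1\le\rho\le r\le n$. For maximal monotone mappings on $\R^n$, consider the worst-case number of $r$-dimensional Lipschitz manifolds needed to form an identifiable set.
\begin{enumerate}
\item[{\rm(i)}] Among mappings with rank at most $r$ almost everywhere around the reference point, this number is $\kappa(r-1,n-r)$.
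\item[{\rm(ii)}] Among those whose graph is also smooth around that point, with rank $\rho$ there, it is $\kappa(r-\rho,n-r)$.
\end{enumerate}
Subdifferentials of finite convex functions attain both values.
\end{cor}

\begin{proof}
Combine Theorems \ref{upper} and \ref{lower}, taking $\rho=1$ for (i). If $\rho=r$ or $r=n$, then the value is one, and Proposition \ref{construct} with $Q=0$ provides an example.
\end{proof}

For instance, a rank jump of just one raises the count from a single manifold to $n-r+1$.

\section{Example: a topological obstruction}
One might hope to recover a single identifiable manifold by asking for less regularity than a Lipschitz graph, or by allowing a larger dimension. Our last example rules out both remedies at once.

\begin{thm}[No identifiable manifold]\label{topological}
For each integer $c\ge1$, there is a finite convex function $f$ on $\R^n$, where $n=3c+1$, with the following properties. The graph of $\partial f$ is a $C^{(\infty)}$-smooth manifold around the origin, with ranks $n-c-1$ and $n-c$. No topological submanifold of $\R^n$ of dimension less than $n$ is identifiable at $0$ for $0$.
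\end{thm}

\begin{proof}
Let $\X=\R^{c+1}$ and $\Y=\R^{2c}$. By Whitney's embedding theorem, the shell $\{y:1<|y|<2\}$ contains a $C^{(\infty)}$-smooth copy $\Sigma$ of the projective space of lines in $\X$. Retracting a tubular neighborhood onto $\Sigma$ assigns a line $P_y\subset\X$ smoothly to each point $y$ near $\Sigma$. Choose a nonnegative $C^{(\infty)}$-smooth function $\chi$, compactly supported in this neighborhood and in the shell, that equals one on a compact neighborhood $N$ of $\Sigma$. Put $Q_0(y)=\chi(y)\Pi_{P_y}$, extended by zero, and
\[
Q(y)=\alpha\sum_{m\ge1}2^{-m^2}Q_0(2^my).
\]
The terms have disjoint supports, so $\rank Q\le1$, and $Q$ is admissible for small $\alpha>0$. Let $f$ be given by Proposition \ref{construct}. Every identifiable set then contains, arbitrarily near the origin, an image of the compact set
\[
A=\{(x,y):y\in N,\ x\in P_y,\ |x|\le1\}
\]
under a scaling $(x,y)\mapsto(sx,2^{-m}y)$ with $s>0$. It thus suffices to show that there is no continuous injection $g\colon A\to\R^{3c}$.

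Suppose that $g$ exists. We use the standard argument by which Stiefel--Whitney classes obstruct embeddings. Consider the sphere bundle
\[
E=\{(y,x,h):y\in\Sigma,\ x\in P_y,\ h\in\Y,\ |x|^2+|h|^2=1\},
\]
with the involution $(y,x,h)\mapsto(y,-x,-h)$. For small $\epsilon>0$, the formula
\[
\phi(y,x,h)=\big(\Pi_{P_{y+\epsilon h}}x,\ y+\epsilon h\big)
\]
defines a continuous map $\phi\colon E\to A$. It separates opposite points: their second components differ if $h\ne0$, and their first components differ if $h=0$. Normalizing the difference $g(\phi(y,x,h))-g(\phi(y,-x,-h))$ therefore gives an odd map from $E$ to the sphere of dimension $3c-1$. Hence the class $t\in H^1(E/{\pm};\mathbf{Z}_2)$ of the double cover satisfies $t^{3c}=0$.

On the other hand, $E/{\pm}$ is the projectivization of the sum of the tautological line bundle on $\Sigma$ and a trivial bundle of rank $2c$. Let $a$ generate $H^1(\Sigma;\mathbf{Z}_2)$, so that $a^c\ne0$. By the projective bundle formula \cite[Chapter 17]{Husemoller}, the cohomology of $E/{\pm}$ is a free $H^*(\Sigma;\mathbf{Z}_2)$-module with basis $1,t,\dots,t^{2c}$, and $t^{2c+1}=at^{2c}$. Thus $t^{3c}=a^ct^{2c}\ne0$, a contradiction.
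\end{proof}

By Theorem \ref{upper}, a union of $c+1$ Lipschitz manifolds of codimension $c$ is nonetheless identifiable for this function.

\end{document}
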